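# A Doubly Exponential Iteration Count for the Augmented Lagrangian Resolution of Mass Transport on a Staggered Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Benamou–Brenier method ALG2 on a periodic staggered lattice of step $h$. Suppose that the two densities coincide and vanish on an open set, and that the method starts from zero with a fixed penalty. The number of iterations needed to come within a small fixed $L^2$ distance of the saddle point is then doubly exponential in $1/h$, and we identify the exponent. The slow unknown is the dual potential in the vacuum. A doubly exponential lower bound persists, for suitable starting points, when an arbitrary transport takes place far enough from the mass at rest.

## 1 Introduction

The augmented Lagrangian method ALG2 of Fortin and Glowinski [2] was applied to mass transport by Benamou and Brenier [1] in 1998. They evaluated its cost as $N_{iter}\times N\log N$ on a lattice of $N$ points, and left the size of $N_{iter}$ open.

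Convergence in the continuous setting has since been proved in [3], [4]. General splitting theory gives polynomial rates for the residuals and the averaged gap [5], [6], and iteration counts almost independent of the mesh are reported in [7]. For the iterates themselves, Hölder regularity gives polynomial rates whose exponents depend on the problem [9]. We know of no earlier lower bound for ALG2 on the transport problem. In the present paper we show that $N_{iter}$, measured by the distance to the saddle point, need not be bounded by any exponential of a power of $N$.

The lattice problem is the following. We take $T=1$, $h=1/M$ with $M\ge3$, $t_j=jh$, $D=\mathbb R^d/\mathbb Z^d$ and $D_h=(h\mathbb Z/\mathbb Z)^d$. The data $\rho_0,\rho_T$ are bounded probability densities on $D$. They are replaced by their averages on the cells centred at the nodes, marked by an index $h$. A potential $\phi$ is defined at the nodes $(t_j,x)$, $0\le j\le M$. Its gradient $\nabla\phi=\{\partial_t\phi,\nabla_x\phi\}\in\mathbb R\times\mathbb R^{4d}$ is defined on the links $(j,x)$, $1\le j\le M$:

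$$\partial_t\phi=\frac{\phi(t_j,x)-\phi(t_{j-1},x)}h,\qquad \nabla_x\phi=\Big(\frac{\phi(t_i,y)-\phi(t_i,x)}{2h}\Big)_{i\in\{j-1,j\},\ y\sim x},\tag{1}$$

where $y$ runs over the $2d$ neighbours of $x$. Fields on the links have the inner product $\langle\mu,q\rangle=h^{d+1}\sum\mu\cdot q$ and the norm $\|\cdot\|$. We set

$$K=\Big\{\{a,b\}:\ a+\tfrac12|b|^2\le0\text{ on each link}\Big\},\qquad G(\phi)=h^d\sum_x\big[\phi(0,x)\rho_{0,h}(x)-\phi(1,x)\rho_{T,h}(x)\big].$$

A potential is *admissible* if $\nabla\phi\in K$. The problem is to minimize $G$ over the admissible potentials. This is the periodic form of the discretization of [8], and the Cartesian analogue of that of [7].

A *saddle point* $(q^*,\mu^*)$ consists of a gradient $q^*=\nabla\phi^*\in K$ and a field $\mu^*=\{\rho^*,m^*\}$, normal to $K$ at $q^*$, such that

$$G(\psi)+\langle\mu^*,\nabla\psi\rangle=0\quad\text{for all }\psi.\tag{2}$$

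Given $r>0$ and $(q^0,\mu^0)$, ALG2 computes $q^n=\{a^n,b^n\}$ and $\mu^n=\{\rho^n,m^n\}$ as follows. The index of $\mu$ is shifted by one from [1].

- Step A: $G(\psi)+\langle\mu^{n-1}+r(\nabla\phi^n-q^{n-1}),\nabla\psi\rangle=0$ for all $\psi$.
- Step B: $q^n$ is the projection of $\nabla\phi^n+\mu^{n-1}/r$ on $K$.
- Step C: $\mu^n=\mu^{n-1}+r(\nabla\phi^n-q^n)$.

Step A is the usual $(2d+3)$-point Laplace equation, and Step B is pointwise. We call $(q^0,\mu^0)=(0,0)$ the *cold start*.

When $\rho_0=\rho_T=\nu$, we shall see that the only saddle point is $q^*=0$, $\mu^*=\{\nu_h,0\}$. In this case we write $err^n=\|q^n-q^*\|+\|\mu^n-\mu^*\|$.

**Theorem 1.1** *Let $\rho_0=\rho_T=\nu$ vanish on a nonempty open set, and let $R>0$ be the largest $\ell^1$ distance from a point of $D$ to the support of $\nu$. Fix $r>0$ and use the cold start.*

*(i) For $0<\delta<R$ there is $\varepsilon_0>0$ such that, for all small $h$,*

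$$\|q^n-q^*\|\ge\varepsilon_0\quad\text{and}\quad\sum_{k>n}\|\mu^k-\mu^*\|\ge\varepsilon_0\qquad\text{whenever }1\le n\le2^{2^{\delta/h}}.$$

*(ii) For $\delta>R$, $\varepsilon>0$ and all small $h$, we have $err^n\le\varepsilon$ whenever $n\ge2^{2^{\delta/h}}$.*

Let $N_{iter}$ be the first $n\ge1$ with $err^n\le\varepsilon$. The theorem says that the upper and lower limits of $h\log_2\log_2N_{iter}$ as $h\to0$ both tend to $R$ as $\varepsilon\to0$. The density may be smooth or a normalized characteristic function.

On a fixed lattice we obtain the exact order of convergence, at least for large $r$.

**Theorem 1.2** *Fix $h$, let $\rho_0=\rho_T=\nu$ and use the cold start. Let $L$ be the largest graph distance from a node to $\{\nu_h>0\}$, and assume $L\ge2$. For every $r>0$,*

$$err^n\le Cn^{-1/(2^L-2)}\qquad(n\ge1).$$

*If $r\ge r_0(h,\nu)$, then $err^n$ and $\sum_{k>n}\|\rho^k-\nu_h\|$ are both at least $cn^{-1/(2^L-2)}$. The constants $c,C>0$ depend on $h,\nu,r$.*

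On the $32\times32\times33$ lattice used in [1], the uniform density on $[-\frac14,\frac14]^2$ has $L=16$. The exponent is then $1/65534$.

The obstruction does not require all the mass to be at rest.

**Theorem 1.3** *There is $A=A(d)$ with the following property. Let $\rho_0=\nu+f_0$ and $\rho_T=\nu+f_T$, where $\nu,f_0,f_T$ are nonnegative and nonzero. Assume that $f_0,f_T$ are supported in $\{|x|_\infty\le\ell\}$ and that $\nu$ vanishes on $\{|x|_\infty\le A\ell\}$. Let $\mathcal S_h$ be the set of optimal gradients $q^*$.*

*(i) There are $c,\varepsilon_0>0$ such that, for all small $h$, some starting point within distance $1$ of a saddle point gives*

$$\operatorname{dist}(q^n,\mathcal S_h)\ge\varepsilon_0\qquad\text{for all }r>0\text{ and all }n\le r\,2^{2^{c/h}}.$$

*(ii) Suppose moreover that saddle points can be chosen with norms bounded as $h\to0$. For each fixed $r$ there are then $c,\varepsilon_0>0$ such that the cold start gives $\operatorname{dist}(q^n,\mathcal S_h)\ge\varepsilon_0$ for small $h$ and $1\le n\le2^{2^{c/h}}$.*

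We add some remarks on the origin and the scope of these results.

**-The mechanism**

In the continuous problem with $\rho_0=\rho_T$, every subsolution that vanishes on the support is optimal. On the lattice only the constants are optimal, but other subsolutions miss optimality by a doubly exponentially small margin. The first iteration puts mass in the vacuum, and this pushes the potential towards such subsolutions. The later iterations can undo the push only at a speed given by the margin.

**-Chains of quadratic inequalities**

Chains $s_{i+1}^2\le s_i$ are the classical source of exponentially small exponents in error bounds (Wang and Pang [10], Sturm [11]). We show that the transport constraint contains such a chain, of length about $R/h$. We also show that the cold start runs into it with an error that stays bounded below as $h\to0$. An error bound alone does not give this.

**-What is slow**

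The error that remains of order one is in the dual variable, in the vacuum. In Theorem 1.1, the smallest residual among the first $n$ iterations is $O(n^{-1/2})$ uniformly in $h$, by (8) below. A stopping test based on residuals is thus passed long before the saddle point is approached, which is consistent with [7]. For the density and the momentum, our lower bounds concern the tail sums of the errors. Under the hypotheses of the lower bound in Theorem 1.2, they exclude linear convergence of the density.

**-Dependence on the discretization**

The stencil is not specified in [1]. Our theorems concern (1), and Section 3.6 extends the main lower bound to centred differences in space. We claim nothing for other schemes, such as the staggered scheme of [12], which averages before squaring.

## 2 Rigidity of the lattice formulation

We denote by $\operatorname{dist}(x,y)$ the graph distance on $D_h$. For an admissible $\phi$ we set

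$$w_j(x)=\phi(t_{j-1},x)-\phi(t_j,x)\ge0,\qquad w(x)=\sum_jw_j(x)=\phi(0,x)-\phi(1,x).$$

The constraint on the link $(j,x)$ gives

$$|\partial_t\phi|\le \frac{w(x)}h,\qquad|\nabla_x\phi|^2\le\frac{2w(x)}h,\qquad|\phi(t_i,y)-\phi(t_i,x)|\le\sqrt{8h\,w_j(x)}\tag{3}$$

for $y\sim x$ and $i\in\{j-1,j\}$.

**Lemma 2.1** *If $\phi$ is admissible and $\operatorname{dist}(x,y)\le k$, then $\min(1,w(y))\le25\,w(x)^{2^{-k}}$.*

*Proof.* For neighbours, (3) gives $w(y)\le w(x)+4\sqrt{w(x)}$. Hence $\tilde w=\min(1,w)$ satisfies $\tilde w(y)\le5\sqrt{\tilde w(x)}$. We iterate along a path. ∎

If $\rho_0=\rho_T=\nu$, then $G(\phi)=h^d\sum\nu_hw\ge0$. An optimal potential has $w=0$ at some node, hence everywhere, so $q^*=0$. Normality gives $m^*=0$, and (2) then gives $\rho^*=\nu_h$. This proves the uniqueness announced above.

The following profile shows that the loss of one square root per step really occurs:

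$$V(i)=(i+1)^2\quad(i\ge0),\qquad V(i)=2^{1-2^{|i|}}\quad(i\le0).$$

Since $V(i+1)^2=2V(i)$ for $i<0$, we have $(V(i\pm1)-V(i))^2\le9V(i)$ for all $i\in\mathbb Z$. Let $u(x)=h^2V(i(x))$, where the integer $i(x)$ changes by at most one along each edge. Then, for any function $\gamma(t)$,

$$|\nabla_x(\gamma u)|^2\le\tfrac{9d}2\big(\gamma(t_{j-1})^2+\gamma(t_j)^2\big)\,u\qquad\text{on the link }(j,x).\tag{4}$$

We also need an a priori bound. It rests on a lattice Hopf–Lax inequality, a dual counterpart of the controllability estimates of [13].

**Lemma 2.2** *Suppose that the discrete data have equal positive mass and are supported in a set $B$ of $\ell^1$ diameter at most $\ell$. If $\phi$ is admissible and $G(\phi)\le0$, then, after adding a constant to $\phi$,*

$$|\phi(t,x)|\le C\ell^2\Big(\frac1{t+h}+\frac1{1-t+h}\Big)\qquad(x\in B),$$

*where $C$ is an absolute constant.*

*Proof.* We first show that, for $i<j$,

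$$\phi(t_j,y)-\phi(t_i,x)\le96\,\frac{h^2\operatorname{dist}(x,y)^2}{t_j-t_i}.\tag{5}$$

Relabel the time levels so that $i=0$, and write $\phi_l=\phi(t_l,\cdot)$. Put $\tau=\sqrt{8h/j}$ and $\omega_l=\min(l,j+1-l)/j$ for $0\le l\le j+1$, so that $j/4\le\sum\omega_l\le j$. Define

$$W=\sum_{l=1}^j\omega_l^2w_l=\sum_{l=0}^j(\omega_{l+1}^2-\omega_l^2)\phi_l,\qquad U=\frac{\sum_{l=1}^j\omega_l\phi_l}{\sum_{l=1}^j\omega_l}.$$

We have $|\omega_{l+1}^2-\omega_l^2|\le(\omega_l+\omega_{l+1})/j$. For neighbours $x,x'$, (3) and the Cauchy–Schwarz inequality therefore give

$$|W(x')-W(x)|\le2\tau\sqrt{W(x)},\qquad|U(x')-U(x)|\le4\tau\sqrt{W(x)}.$$

The first bound holds with $x$ and $x'$ exchanged, so $\sqrt W$ changes by at most $\tau$ along an edge.

Next, $\phi_j\le U$. Since $\sum_{l'\ge l}\omega_{l'}\ge j\omega_l^2/2$, we also have $\phi_0\ge U+W/2$. With $k=\operatorname{dist}(x,y)$ we find

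$$\phi_j(y)-\phi_0(x)\le4\tau k\big(\sqrt{W(x)}+\tau k\big)-\tfrac12W(x)\le12\tau^2k^2,$$

which is (5).

Since $G(\phi)\le0$, we may assume that $\phi(0,x_0)\le0\le\phi(1,x_1)$ for some $x_0,x_1\in B$. By (5), on $B$ we have $\phi\le C\ell^2/t$ for $t>0$ and $\phi\ge-C\ell^2/(1-t)$ for $t<1$. In particular $w_1(x_0)\le C\ell^2$. The case $j=1$ above shows that $\sqrt{w_1}$ changes by at most $\sqrt{8h}$ along an edge. Hence $w_1\le C\ell^2/h$ on $B$, which gives the missing bound at $t=0$. The level $t=1$ is treated in the same way. ∎

Taking $B=D_h$ shows that $G$ attains its minimum. Since $\phi=-t$ is strictly admissible, a multiplier $\mu^*$ exists (compare [8]). It forms a saddle point with every optimal gradient.

## 3 The numerical method

The energy identity below is the classical one for Douglas–Rachford splitting [14], [2]. The lower bounds come from combining it with a linear identity, tested against the profiles of Section 2.

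The following conventions hold in this section:

- We divide $\mu^n$, $\mu^*$ and the data by $r$. This leaves $\phi^n$ and $q^n$ unchanged. We may thus take $r=1$, with data of mass $\kappa=1/r$.
- $P$ is the orthogonal projection on gradients, and $P^\perp=\mathrm{Id}-P$.
- A *barrier* is a potential $\chi$ such that $|\nabla_x\chi|^2\le-\partial_t\chi$ on each link.

### 3.1 Energy and drift

By Steps B and C, $\mu^n$ is normal to $K$ at $q^n$:

$$\mu^n=\rho^n\{1,b^n\},\qquad\rho^n\ge0,\qquad\rho^n\big(a^n+\tfrac12|b^n|^2\big)=0.\tag{6}$$

This holds for $n\ge1$, and also for $n=0$ with the cold start. By Steps A and C,

$$\langle q^n-q^{n-1},\nabla\psi\rangle=-\langle\mu^n,\nabla\psi\rangle-G(\psi)=-\langle\mu^n-\mu^*,\nabla\psi\rangle.\tag{7}$$

Let $\tilde q$ be any gradient. Put $\alpha^n=\mu^n-\mu^*$, $\beta^n=q^n-\tilde q$ and $E_n=\|\alpha^n+\beta^n\|^2$. Step A reads $\nabla\phi^{n+1}=P(q^n-\alpha^n)$, so Step C gives $\alpha^{n+1}+\beta^{n+1}=P^\perp\alpha^n+P\beta^n$. Therefore

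$$\mathcal D_n:=E_n-E_{n+1}=2\langle\alpha^n,\beta^n\rangle+\|P\alpha^n\|^2+\|P^\perp q^n\|^2.\tag{8}$$

For the rest of this section we take $\tilde q=q^*=\{a^*,b^*\}$ and use the cold start. From (6),

$$2\langle\alpha^n,\beta^n\rangle\ge\langle\rho^n,|b^n-b^*|^2\rangle+2\langle\mu^*,q^*-q^n\rangle,\tag{9}$$

and both terms on the right are nonnegative. In particular $E_n$ is nonincreasing and $\|\alpha^n\|^2+\|\beta^n\|^2\le E_n$. When $\rho_0=\rho_T=\nu$, the last term of (9) equals $2\kappa\langle\nu_h,|a^n|\rangle$.

**Lemma 3.1** *For every barrier $\chi$ and all $0\le n<n'$,*

$$\langle q^{n'}-q^n,\nabla\chi\rangle\ge\tfrac12\langle\rho^{n+1},|\partial_t\chi|\rangle-\tfrac12E_n-\sum_{k=n+1}^{n'}\Big(G(\chi)+\langle\rho^k,|b^*||\nabla_x\chi|\rangle\Big).$$

*Proof.* On each link,

$$-\mu^k\cdot\nabla\chi=\rho^k\big(|\partial_t\chi|-b^k\cdot\nabla_x\chi\big)\ge\rho^k\big(\tfrac12|\partial_t\chi|-\tfrac12|b^k-b^*|^2-|b^*||\nabla_x\chi|\big).$$

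We insert this in (7) and sum over $k$. By (8) and (9), $\sum_{k>n}\langle\rho^k,|b^k-b^*|^2\rangle\le E_n$. ∎

### 3.2 The first iteration

We use the discrete Harnack inequality [15, Theorem 6.3.9]. Fix a symmetric nearest-neighbour walk on $\mathbb Z^{d+1}$ with positive weights, a connected open set $\Omega$ and a compact set $\Omega'\subset\Omega$. For large $M$, the values on $M\Omega'$ of a nonnegative function harmonic on $M\Omega$ are comparable, with a constant independent of $M$ and of the function.

**Lemma 3.2** *We have $\rho^1\ge\kappa v$, where $v>0$ does not depend on $\kappa$. For small $h$, $v(j,x)\ge c(d)\,t_j$ whenever $t_j\le\frac12$.*

*Proof.* Put $v=\partial_t\phi^1/\kappa$. Since $\mu^1=\nabla\phi^1-q^1$ and $a^1\le0$, we have $\rho^1\ge\kappa v$. Write $v_j=v(j,\cdot)$, and define $v_0,v_{M+1}$ by

$$v_0+v_1=2\rho_{0,h},\qquad v_M+v_{M+1}=2\rho_{T,h},$$

with the original data of mass one. Let $\Delta_x$ be the standard lattice Laplacian. Step A is then

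$$\Delta_x\phi^1(t_j,\cdot)=\kappa\,\frac{v_j-v_{j+1}}h\qquad(0\le j\le M).$$

Summing over $x$ shows that each $v_j$ has mean one. Taking differences in $j$ shows that $v$ is discrete harmonic for $1\le j\le M$. The strong maximum principle gives $v>0$.

Harnack's inequality, applied to the periodic extension of $v$, gives $v_{j_0}\ge c$ for $j_0=\lfloor M/2\rfloor$. For $j\le j_0$, comparison with a linear function then gives $v_j\ge c(j-\frac12)/(j_0-\frac12)\ge ct_j$. ∎

A barrier can have $|\partial_t\chi|$ of order $t^{-2}$, and $\int t\cdot t^{-2}\,dt$ diverges at $0$. The gain in Lemma 3.1 can therefore be made larger than the whole energy.

**Lemma 3.3** *Fix $r,s,\Lambda>0$. Let $h$ be small, let $x_0$ be a node, and suppose that $\|q^*\|+\|\mu^*\|\le\Lambda$. There is a barrier*

$$\chi=\gamma(t)u(x),\qquad u=h^2V\big(\lfloor s/h\rfloor-\operatorname{dist}(x,x_0)\big),$$

*with $|\gamma|+|\partial_t\gamma|+|\nabla\chi|\le C$, such that*

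$$\langle q^n,\nabla\chi\rangle\ge2-Cn\Big(|G(\chi)|+\big\||b^*||\nabla_x\chi|\big\|\Big)\qquad(n\ge1).$$

*The constant $C$ depends only on $d,r,s,\Lambda$.*

*Proof.* Take $\gamma(t)=1/(12d(t+\sigma))$ with $\sigma\ge h$. Then $-\partial_t\gamma=12d\,\gamma(t_{j-1})\gamma(t_j)$ and $\gamma(t_{j-1})^2+\gamma(t_j)^2\le\frac52\gamma(t_{j-1})\gamma(t_j)$. By (4), $\chi$ is a barrier.

We have $u\ge s^2/4$ where $h\operatorname{dist}(x,x_0)\le s/2$. Lemma 3.2 thus gives

$$\langle\rho^1,|\partial_t\chi|\rangle\ge c\,h\sum_{\sigma\le t_j\le1/2}\frac{t_j}{(t_j+\sigma)^2}\ge c'\log\frac1\sigma-C',$$

with constants independent of $\sigma$ and $h$. We fix $\sigma$ so that this exceeds $\Lambda^2+4$. The bounds on $\gamma$ and $\nabla\chi$ follow. We conclude by Lemma 3.1, since $E_0\le\Lambda^2$ and $\|\rho^k\|\le2\Lambda$. ∎

### 3.3 The lower bound

We prove Theorem 1.1(i). Here $q^*=0$ and $\|\mu^*\|\le\kappa\|\nu\|_{L^2}$. Take $s=(R-\delta)/3$. For small $h$ there is a node $x_0$ at graph distance at least $(\delta+2s)/h$ from $\{\nu_h>0\}$. The barrier of Lemma 3.3 then satisfies

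$$|G(\chi)|\le C\,2^{-2^{(\delta+s)/h}}.$$

Hence, for small $h$ and $1\le n\le2^{2^{\delta/h}}$, we have $\langle q^n,\nabla\chi\rangle\ge1$, and so $\|q^n\|\ge1/C$.

By (11) below, $q^k\to0$ as $k\to\infty$. Summing (7) gives $\langle q^n,\nabla\chi\rangle=\sum_{k>n}\langle\mu^k-\mu^*,\nabla\chi\rangle$, which proves the second inequality. ∎

### 3.4 The upper bound

We prove Theorem 1.1(ii). Choose $R<\delta'<\delta$. By compactness, balls of a given radius centred on the support of $\nu$ have mass bounded below. Hence there is $\theta>0$ such that, for small $h$, each node lies within $L'=\lfloor\delta'/h\rfloor$ steps of $\{\nu_h\ge\theta\}$.

Put $H=h^{-d-1}$, so that the maximum norm is at most $\sqrt H\,\|\cdot\|$. The constants below do not depend on $h$, and we recall that $\mathcal D_k\le E_k\le E_0\le C$.

We first bound $\alpha^k$. By (6) and (9), $\|m^k\|^2\le\mathcal D_k\max\rho^k\le C\sqrt H\,\mathcal D_k$. Define $\psi$ by $\psi(0,\cdot)=0$ and $\partial_t\psi=\rho^k-\rho^*$. Then $\|\nabla\psi\|\le Ch^{-1}\|\rho^k-\rho^*\|$ and

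$$\|\rho^k-\rho^*\|^2=\langle P\alpha^k,\nabla\psi\rangle-\langle m^k,\nabla_x\psi\rangle.$$

It follows that

$$\|\alpha^k\|\le CH\sqrt{\mathcal D_k},\tag{10}$$

where $C$ depends only on $d$ and on an upper bound for $E_0$.

We next bound $q^k$. Write $Pq^k=\nabla\psi$, with a new $\psi$. We have $q^k\in K$ and $\|q^k-\nabla\psi\|\le\sqrt{\mathcal D_k}$. Hence $\psi'=\psi-CH\sqrt{\mathcal D_k}\,t$ is admissible for a suitable $C$, and $|\nabla\psi'-q^k|\le CH\sqrt{\mathcal D_k}$ on each link.

By (9), $|a^k|\le CH\mathcal D_k$ on $\{\nu_h\ge\theta\}$. On this set the function $w$ associated with $\psi'$ is therefore at most $CH\sqrt{\mathcal D_k}$. Lemma 2.1 gives, at every node,

$$\min(1,w)\le25\big(CH\sqrt{\mathcal D_k}\big)^{2^{-L'}}.$$

If the right-hand side is less than $1$, then (3) and (10) yield $\sqrt{E_k}\le CH\,\mathcal D_k^{\,2^{-L'-2}}$. Otherwise the same inequality follows from $E_k\le C$.

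Some $k<n$ has $\mathcal D_k\le E_0/n$, and $E_n\le E_k$. Hence

$$err^n\le CHn^{-2^{-L'-2}}.\tag{11}$$

The error is thus at most $\varepsilon$ once $n\ge(CH/\varepsilon)^{2^{L'+2}}$. This number is less than $2^{2^{\delta/h}}$ for small $h$. ∎

On any fixed lattice, the same argument with $L'=L$ shows that $E_n\to0$.

### 3.5 Speed of convergence on a fixed lattice

We prove Theorem 1.2. Put $p=2^L\ge4$, $s_n=\sqrt{E_n}$ and $\lambda(x)=\operatorname{dist}(x,\{\nu_h>0\})$. For fixed $r$, $s_n$ is comparable to $err^n$. Constants may now depend on $h$, on $\nu$ and on an upper bound for $\kappa$.

*Symmetry.* The map $\phi(t,x)\mapsto-\phi(1-t,x)$ preserves $G$. It corresponds to an isometry of fields that preserves $K$. Since each step of ALG2 has a unique output $\nabla\phi^k$, $q^k$ or $\mu^k$, the potential $\phi^k$, normalized to mean zero, is odd about $t=\frac12$.

On odd potentials, $\langle|\partial_t\phi|,1\rangle$ is a norm. Using $\nabla\phi^k-q^k=\alpha^k-\alpha^{k-1}$ and (10), we obtain

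$$s_k\le C_1\langle|a^k|,1\rangle+C\big(\sqrt{\mathcal D_k}+\sqrt{\mathcal D_{k-1}}\big).\tag{12}$$

*Averaging.* Given $\Theta>0$ and $n$ with $0<s_n\le1$, put $N=\lceil\Theta s_n^{2-p}/\kappa\rceil$. Choose $k_1\in[n+N,n+2N)$ and $k_2\in[n+3N,n+4N)$ with $\mathcal D_{k_i}\le s_n^2/N$. A bar denotes the average over $k_1<k\le k_2$. By Step C, (10), (12) and the sign of $a^k$,

$$\|\nabla\bar\phi-\bar q\|\le Cs_nN^{-3/2},\qquad\bar s\le C_1\langle|\bar a|,1\rangle+Cs_nN^{-1/2}.\tag{13}$$

Since $\bar q\in K$, the odd potential $\psi=\bar\phi+Cs_nN^{-3/2}(\frac12-t)$ is admissible for a suitable $C$. By (9), $|\bar a|\le Cs_n^2/(\kappa N)$ where $\lambda=0$. At these nodes the function $w$ of $\psi$ is thus at most $C\eta$, where

$$\eta=\frac{s_n^2}{\kappa N}+s_nN^{-3/2}\le C\big(\Theta^{-1}+\Theta^{-3/2}\big)s_n^p.$$

The last inequality uses $p\ge4$. By Lemma 2.1 and oddness, if $s_n$ is small in terms of $\Theta$, then

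$$|\psi(t,x)|\le C\eta^{2^{-\lambda(x)}}.\tag{14}$$

*Upper bound.* By (13) and (14), $s_{n+4N}\le\bar s\le C\eta^{1/p}+Cs_nN^{-1/2}$. For $\Theta$ large and $s_n$ small, this is at most $s_n/2$. So, for fixed $r$ and large $i$, passing from $s_n\le2^{-i}$ to $s_n\le2^{-i-1}$ takes $O(2^{i(p-2)})$ steps. Summing over $i$ gives $s_n=O(n^{-1/(p-2)})$.

*Lower bound.* Let $\kappa\le1$. Put $Z=\{\lambda=L\}$, $\hat\chi=(\frac12-t)\mathbf 1_Z$ and $S_n=\langle q^n,\nabla\hat\chi\rangle$. For $0<\xi\le1$, define

$$u(x)=\frac{h^2}d\,\xi^{2^{L-\lambda(x)}},\qquad\chi=(\tfrac12-t)\,u.$$

For neighbours, $|u(y)-u(x)|^2\le h^2u(x)/d$, so $\chi$ is a barrier. Also $\chi=(h^2\xi/d)(\hat\chi+O(\xi))$ and $G(\chi)\le C\kappa\xi^p$. Lemma 3.1 gives

$$S_{n'}\ge S_n+\tfrac12\langle\rho^{n+1},\mathbf 1_Z\rangle-C\Big(\frac{s_n^2}\xi+\xi s_n+(n'-n)\kappa\xi^{p-1}\Big).\tag{15}$$

Call $n$ *good* if $S_n+\frac12\langle\rho^{n+1},\mathbf 1_Z\rangle\ge\theta s_n>0$. We have $s_0=\kappa\|\nu_h\|$. By Lemma 3.2, $n=0$ is therefore good for some $\theta\le1/(2C_1)$ independent of $\kappa$. We fix this $\theta$.

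Let $n$ be good, and take $\xi=Xs_n$ in (15). We choose first $X$ large, then $\Theta$ small, and finally $\kappa$ small. The last choice makes every $s_n\le s_0$ small. We obtain

$$S_{n'}\ge\tfrac12\theta s_n,\quad\text{and hence}\quad s_{n'}\ge cs_n,\qquad\text{for }n<n'\le n+4N.\tag{16}$$

By (14), $\psi=\psi\mathbf 1_Z+O(s_n^2)$. The spatial part of $\langle\nabla(\psi\mathbf 1_Z),\nabla\hat\chi\rangle$ comes only from the edges leaving $Z$. It is nonnegative, because $\psi$ is odd and nonincreasing in time, so that $(\frac12-t)\psi\ge0$. Therefore, by (13) and (16),

$$\bar S\ge\langle|\bar a|,1\rangle-o(s_n)\ge\bar s/C_1-o(s_n)\ge\theta\bar s,$$

provided $\kappa$ is small enough. The terms $o(s_n)$ are uniform in $\kappa\le1$ as $s_n\to0$. Some index in $(n+N,n+4N]$ is thus good.

This produces good indices $0=n_0<n_1<\cdots$. For $n_{i+1}\le n\le n_{i+2}$ we have $s_n\ge c^2s_{n_i}$ and $n\ge\Theta s_{n_i}^{2-p}$. Together with (16), this gives $s_n\ge c'n^{-1/(p-2)}$ and $S_n\ge\theta s_n/2$ for all $n\ge1$.

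Finally, $\nabla\hat\chi$ vanishes where $\nu_h>0$, since $L\ge2$. Elsewhere $|\mu^k-\mu^*|\le C\rho^k$, by (6). Summing (7) gives $S_n\le C\sum_{k>n}\|\rho^k-\rho^*\|$, which completes the proof. ∎

### 3.6 Centred differences

Take $M$ even, and replace $\nabla_x\phi$ in (1) by the vector with the $2d$ components

$$\frac{\phi(t_i,x+he_l)-\phi(t_i,x-he_l)}{2\sqrt2\,h},\qquad i\in\{j-1,j\},\quad1\le l\le d.$$

Under the hypotheses of Theorem 1.1 and for small $h$, we still have $q^*=0$, and the bound $\|q^n-q^*\|\ge\varepsilon_0$ of part (i) still holds.

Indeed, $w(x)=0$ now implies $w(x+he_l)=w(x-he_l)$. For small $h$, the set $\{\nu_h>0\}$ contains a block of $2^d$ nodes near a density point of $\{\nu>0\}$. For an optimal potential, the identity $w=0$ spreads from this block to $D_h$, so $q^*=0$.

The new $|\nabla_x\chi|$ is at most the old one, so barriers remain barriers. Section 3.1 is unchanged. In Lemma 3.2, the equation splits into $2^d$ sublattices of step $2h$. On all of them $v\ge0$. On at least one of them $v$ has mean at least one, and there $v\ge ct_j$ as before. This is enough for Lemma 3.3, and the first paragraph of Section 3.3 applies.

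## 4 Mass in motion

We prove Theorem 1.3, returning to data of mass one. Write $G=G_f+G_\nu$ according to the two parts of the data, and let $g$ be the minimum of $G_f$ over admissible potentials. Since $G_\nu\ge0$ on these potentials, $\min G\ge g$. We use the notations

$$k(x)=|x|_\infty/h,\qquad k_0=\lceil\ell/h\rceil+1,\qquad k_1=\min_{\nu_h>0}k,\qquad J=\lfloor k_1/6\rfloor.$$

The discrete moving data are supported in $\{k\le k_0\}$. For $A$ large and $h$ small, we have $2k_0+1\le J$ and $Jh\ge A\ell/7$.

### 4.1 Almost optimal potentials

Let $\phi_f$ be an admissible minimizer of $G_f$, normalized as in Lemma 2.2. Let $\pi$ act on each coordinate $ih\in(-\frac12,\frac12]$ by

$$i\mapsto i\quad(|i|\le k_0),\qquad i\mapsto\operatorname{sign}(i)\,(2k_0+1-|i|)_+\quad(|i|>k_0).$$

At each node, the edges that $\pi$ does not collapse are sent to distinct edges. Hence $\psi(t,x)=\phi_f(t,\pi(x))$ is admissible, and $G_f(\psi)=g$. By Lemma 2.2, at both ends of every link $(j,x)$,

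$$|\psi|\le C(d)\,\ell^2\,\Gamma_j,\qquad\Gamma_j=\frac1{t_{j-1}+h}+\frac1{1-t_j+h}.$$

Let $\eta(x)$ equal $1$ for $k\le3J$ and $0$ for $k\ge4J$, and be affine in $k$ in between. For an integer $1\le I\le J$, put

$$u_I=h^2V\big(\max(-I,\ \min(k-2J,\ k_1-I-k))\big),$$

$$\gamma(t)=\frac1{72d}\Big(\frac1{t+h}-\frac1{1-t+h}\Big),\qquad\phi_I=\eta\psi+\gamma u_I.$$

**Lemma 4.1** *If $A=A(d)$ is large enough, then $\phi_I$ is admissible and $G(\phi_I)\le g+V(-I)$.*

*Proof.* We have $|\gamma|\le\Gamma_j/(72d)$ at both ends of a link, and $-\partial_t\gamma\ge\Gamma_j^2/(288d)$. By (4),

$$\partial_t(\gamma u_I)+|\nabla_x(\gamma u_I)|^2\le-\frac{\Gamma_j^2\,u_I}{576d}.$$

The functions $\eta$ and $u_I$ depend only on $k$, and are constant for $k\le J$. If one of them varies along an edge, the moving coordinate has modulus at least $Jh$ at both ends. Then $\pi$ collapses that edge, and $\psi$ does not vary along it. Treating the two kinds of edges separately, we find

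$$\partial_t\phi_I+\tfrac12|\nabla_x\phi_I|^2\le\eta\big(\partial_t\psi+\tfrac12|\nabla_x\psi|^2\big)-\frac{\Gamma_j^2\,u_I}{576d}+\frac{C(d)\,\ell^4\,\Gamma_j^2}{(Jh)^2}\,\mathbf 1_{\{3J\le k\le4J\}}.$$

On $\{3J\le k\le4J\}$ we have $u_I\ge(Jh)^2$. The right-hand side is thus nonpositive for large $A$.

Finally, $\eta=1$ on the support of the moving data, and $\eta=0$ on that of $\nu_h$. On both supports $u_I=h^2V(-I)$. Since $h^2(\gamma(0)-\gamma(1))\le1$, the bound on $G(\phi_I)$ follows. ∎

### 4.2 The optimal potentials

Let $\phi^*$ be any optimal potential. Lemma 4.1 with $I=J$ gives $G_\nu(\phi^*)\le V(-J)$.

From now on we take $I=\lfloor J/(10d)\rfloor$. As $h\to0$, $k_1h$ tends to the minimum of $|x|_\infty$ on the support of $\nu$, and $Ih$ tends to a positive limit. Hence there is a node $x_1$ with $k_1\le k(x_1)\le k_1+I$ and $\nu_h(x_1)\ge\theta$, where $\theta>0$ does not depend on $h$. The function $w$ of $\phi^*$ satisfies $w(x_1)\le V(-J)/(\theta h^d)$.

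Move each coordinate of $x_1$ by $4I$ steps towards zero, stopping at zero, and call the result $x_2$. Let $Q=\{|x-x_2|_\infty\le Ih\}$. On $Q$ we have

$$4J\le k\le k_1-2I,\qquad\operatorname{dist}(\cdot,x_1)\le5dI\le J/2.$$

By Lemma 2.1 and (3), for small $h$,

$$|q^*|\le2^{-2^{J/4}}\quad\text{on the links over }Q,\qquad\text{for every }q^*\in\mathcal S_h.\tag{17}$$

On $Q$, however, $\eta=0$ and $u_I\ge(Ih)^2$, so $|\partial_t\phi_I|\ge c>0$. The volume of $Q$ is bounded below. Therefore $\operatorname{dist}(\nabla\phi_I,\mathcal S_h)\ge2\varepsilon_0$ for some $\varepsilon_0\in(0,\frac12]$ independent of $h$.

### 4.3 A start near the saddle point

On the segment from $\phi^*$ to $\phi_I$, choose $\phi$ with $\operatorname{dist}(\nabla\phi,\mathcal S_h)=2\varepsilon_0$. This potential is admissible, and $G(\phi)-\min G\le V(-I)$. We start ALG2 from $(q^0,\mu^0)=(\nabla\phi,\mu^*)$, which is within distance $1$ of a saddle point.

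Apply (8) with $\alpha^n=(\mu^n-\mu^*)/r$ and $\beta^n=q^n-\nabla\phi$. Then $E_0=E_1=0$. For $n\ge1$, the normality of $\mu^n$ and $\mu^*$, together with (2), gives

$$r\langle\alpha^n,\beta^n\rangle\ge\langle\mu^*,\nabla\phi-q^*\rangle=G(\phi^*)-G(\phi)\ge-V(-I).$$

Hence $E_n\le2(n-1)V(-I)/r$, and so $\|q^n-\nabla\phi\|^2\le2nV(-I)/r$. For small $h$, this is at most $\varepsilon_0^2$ whenever $n\le r\,2^{2^{I-1}}$. Since $Ih$ is bounded below, part (i) follows. ∎

### 4.4 The cold start

Under the additional hypothesis of part (ii), we apply Lemma 3.3 with $x_0=x_2$ and a fixed $s>0$ such that $s\le Ih/2$ for small $h$.

Outside $Q$, both $|\chi|$ and $|\nabla\chi|$ are at most $C\,V(-\lfloor I/2\rfloor)^{1/2}$. The data vanish on $Q$, and (17) holds there. Thus, for small $h$,

$$C\Big(|G(\chi)|+\big\||b^*||\nabla_x\chi|\big\|\Big)\le2^{-2^{I/4}}.$$

It follows that $\langle q^n,\nabla\chi\rangle\ge1$ for $1\le n\le2^{2^{I/4}}$.

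By Lemma 2.2 with $B=D_h$, every $q\in\mathcal S_h$ satisfies $|q|\le Ch^{-2}$. With (17) and the bound on $\nabla\chi$ outside $Q$, this gives $|\langle q,\nabla\chi\rangle|\le\frac12$ for small $h$. Hence $\operatorname{dist}(q^n,\mathcal S_h)\ge1/(2\|\nabla\chi\|)\ge1/(2C)$ in the same range of $n$. This completes the proof of Theorem 1.3. ∎

We have not proved that the boundedness hypothesis of part (ii) holds for general moving data.
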